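# Sharp Order of the Fréchet Bias for Riemannian Gaussian Distributions on Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalizing constant of the quotient-affine Riemannian Gaussian on $p\times p$ correlation matrices can vary with the center, so the Fréchet mean need not recover that center. We show that the worst-case bias is governed by $t=p\sigma^2$, where $\sigma$ is the dispersion. For every $p\ge3$ and $\sigma>0$, the largest bias over all centers and all dispersions at most $\sigma$ is of order $\min(t^2,t)$, with universal constants. At fixed dispersion, it therefore grows linearly with dimension. For small $t$, we identify the leading term at every center, with a remainder that is uniform in dimension. For each fixed dimension, we also prove that unrestricted exact maximum likelihood is consistent, asymptotically normal, and efficient.

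## 1 Introduction

Studies of brain connectivity and financial dependence produce samples whose elements are correlation matrices. Such data belong to
$$\mathcal C_p^+=\{C=C^T:\ C\succ0,\ \operatorname{diag}C=\mathbf 1\}.$$
This set is the quotient of the positive definite cone by changes of marginal scale. It inherits the quotient-affine distance $\rho$ and an associated volume (David and Gu, 2019; Thanwerdas and Pennec, 2021). You (2026) used both to define the Riemannian Gaussian $\mathcal N(\bar C,\sigma)$, with density
$$Z(\bar C,\sigma)^{-1}\exp\{-\rho(C,\bar C)^2/(2\sigma^2)\}.\tag{1}$$
We study the error made when $\bar C$ is estimated by the Fréchet mean, which amounts to ignoring $Z$.

The size of this error decides whether exact likelihood is worth computing. You proved that $Z$ varies with the center for $p=3$ and small $\sigma$. In the accompanying simulations with $p=3$, evaluating $Z$ made fitting about 170 times slower and left the estimation error almost unchanged. That paper asks for the regimes in which normalization affects estimation, and for likelihood asymptotics beyond compact parameter sets.

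Earlier results do not determine these regimes. On the positive definite cone, the normalizer is free of the center and the Fréchet mean is the center (Said et al., 2017). On any homogeneous space, the sample Fréchet mean is the maximum likelihood estimator (MLE); see Chen et al. (2026). Miolane et al. (2017) and Devilliers et al. (2017) quantify Fréchet bias in quotients when noise is added before projection, which gives a law different from (1). Curvature expansions of intrinsic normal laws (Pennec, 2006; You, 2026) keep the dimension fixed while $\sigma\downarrow0$. Their remainders are not controlled as the dimension grows or the center approaches a singular matrix.

We determine the worst-case bias, over centers and dispersions at most $\sigma$, up to a universal factor. It is of order $\min(p^2\sigma^4,p\sigma^2)$ for all $p\ge3$ and $\sigma>0$. The two regimes have different causes. For small $p\sigma^2$, the bias follows the gradient of scalar curvature. For large $p\sigma^2$, extra volume near rank-one matrices displaces the distribution along an almost flat direction.

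Section 2 gives the geometric estimates. Section 3 states the bias theorems, and Section 4 compares them with exact likelihood. Section 5 discusses limitations. All proofs appear in the Supplementary Materials.

## 2 Quotient-affine geometry of the scaling fibers

Uniform bias bounds require geometric estimates that do not deteriorate near singular matrices. We obtain them from the fact that a scaling has real eigenvalues in every basis.

Throughout, $p\ge3$ and $t=p\sigma^2$. The letters $c$ and $K$ denote positive constants that may change between lines and do not depend on $p$, $\sigma$, or the center. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $\Pi$ for orthogonal projection, and $\omega_p$ for the volume of the unit ball in $\mathbb R^p$.

### 2.1 Whitening at the center

Let $\mathcal P_p$ be the positive definite cone, with distance $d(\Sigma,\Lambda)=|\log(\Sigma^{-1/2}\Lambda\Sigma^{-1/2})|$. The operator norm in the same expression gives the Thompson metric $d_\infty\le d$. Nonpositive curvature implies
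$$d(e^X,e^Y)\ge|X-Y|,\qquad d(\Sigma,\Lambda)^2+d(\Sigma',\Lambda)^2\ge2d(M,\Lambda)^2+\tfrac12d(\Sigma,\Sigma')^2,\tag{2}$$
where $M$ is the midpoint of $\Sigma$ and $\Sigma'$ (Bhatia, 2007, Chapter 6). For symmetric $X$, let $\theta$ be the self-adjoint operator $Y\mapsto\frac12[X,Y]$. Its norm is at most $\|X\|$. The function $\frac12d(\cdot,e^X)^2$ has gradient $-X$ and Hessian $\theta\coth\theta$ at $I$.

The projection $\pi:\mathcal P_p\to\mathcal C_p^+$ is a Riemannian submersion, and $\rho$ is the distance between fibers. Each fiber is intrinsically a Euclidean space, with linear coordinates $h\mapsto e^{\operatorname{Diag}h}Ce^{\operatorname{Diag}h}$. Its volume element is $v(C)\,dh$, where
$$v(C)=\det\{2(I+C\circ C^{-1})\}^{1/2}\tag{3}$$
and $\circ$ is the entrywise product.

Given a representative $\bar\Sigma$ of $\bar C$, we apply the isometry $\Sigma\mapsto\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$ and keep the symbol $\pi$ for the projection. The center becomes $I$. The fibers become orbits $\{g\Sigma g^T:g\in\exp\mathfrak a\}$, where
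$$\mathfrak a=\{\bar\Sigma^{-1/2}D\bar\Sigma^{1/2}:D\text{ diagonal}\}$$
is a commutative algebra containing $I$. The vertical space $\mathcal V$ consists of the symmetric parts of elements of $\mathfrak a$. The horizontal space $\mathcal H$ is its orthogonal complement among symmetric matrices. The quotient exponential is $X\mapsto\pi(e^X)$ for $X\in\mathcal H$.

We use the following facts from You (2026, Proposition 1 and Theorem 1). The quotient is complete, cut loci have volume zero, and (1) has all radial moments. For $C\sim\mathcal N(\bar C,\sigma)$, the logarithm $X=\operatorname{Log}_{\bar C}C\in\mathcal H$ satisfies
$$\mathbb EX=\sigma^2\nabla\log Z(\bar C,\sigma).\tag{4}$$

### 2.2 Uniform estimates for fibers

The quotient distance is a minimum over a fiber. To control it, we bound how much a fiber bends and how much of it can lie in a ball.

**Lemma 1 (Fiber estimates).** *The following statements hold at every center.*

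*(a) If a real matrix $V$ has real eigenvalues, symmetric part $S$, and skew part $W$, then $|W|\le|S|$.*

*(b) For $g\in\exp\mathfrak a$, we have $|g-I|\le e^{d(I,gg^T)}-1$.*

*(c) A fiber meets a ball of radius $R$ in a set of $p$-dimensional volume at most $\omega_p(2e^{3R})^p$.*

*(d) For symmetric $X$, we have $v(\pi e^X)\le(\sqrt2e^{\|X\|})^pv(\bar C)$.*

*(e) Let $\Sigma^*$ be a point of a fiber nearest to $\Lambda$. Every $\Sigma$ in the intrinsic unit ball of that fiber about $\Sigma^*$ satisfies*
$$d(\Sigma,\Lambda)^2\le d(\Sigma^*,\Lambda)^2+3+2d_\infty(\Sigma,\Lambda).$$

### 2.3 Volume density and scalar curvature

Choose a basis $V_i=S_i+W_i$ of $\mathfrak a$ whose symmetric parts are orthonormal. Lemma 1(a) shows that this is possible. For symmetric $X$ with eigenvalues $x_i$, define
$$\mathsf H_{ij}=\langle S_i,(\theta\coth\theta)S_j-\theta W_j\rangle,\qquad \mathsf G_{ij}=\langle E_i,E_j\rangle,\qquad E_i=(\cosh\theta)S_i-(\sinh\theta)W_i,$$
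$$J(X)=\prod_{i<j}\frac{\sinh\{(x_i-x_j)/2\}}{(x_i-x_j)/2},\qquad \Psi(X)=\log|\det\mathsf H|-\tfrac12\log\det\mathsf G.$$

**Lemma 2 (Volume in normal coordinates).** *The quotient exponential has Jacobian $Je^\Psi$ on $\mathcal H$. We have $0\preceq\nabla^2\log J\preceq p/12$ and $\Psi(X)\le Kp(1+\|X\|)$. There are universal constants $c_0>0$ and $K^{(j)}$ such that, for symmetric $X$ with $\|X\|\le c_0$,*
$$|\Psi(X)|\le p,\qquad |D^j\Psi(X)[Y_1,\dots,Y_j]|\le K^{(j)}p\,\|Y_1\|\cdots\|Y_j\|.$$

The quadratic term of this Jacobian gives the scalar curvature in every dimension.

**Proposition 1 (Scalar curvature).** *At every center,*
$$\operatorname{Scal}=-\frac{p(p-1)(p-2)}8+\frac{3(p+2)}4\sum_i|W_i|^2-\frac14\sum_{i,j}\Big\{|[S_i,S_j]|^2+6|[W_i,S_j]|^2-3|\Pi_{\mathcal V}[W_i,S_j]|^2\Big\}.\tag{5}$$
*At the equicorrelation matrix $C_r=(1-r)I+r\mathbf 1\mathbf 1^T$, with $0<r<1$,*
$$\operatorname{Scal}(C_r)=-\frac{(p-1)(p-2)}8(p-6\kappa+7\kappa^2),\qquad\kappa=\frac{pr^2}{pr^2+2(1-r)\{1+(p-1)r\}}.\tag{6}$$
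*When $\kappa=3/4$, we have $|\nabla\operatorname{Scal}(C_r)|\ge cp^2$.*

For $p=3$ and a single nonzero correlation $r$, formula (5) gives $-\frac34(1-r^2)$. This agrees with the coordinate calculation of You (2026, Proposition 6). The formula also shows that scalar curvature is bounded for fixed $p$. Since sectional curvature is bounded below, this conflicts with the unboundedness assertion of Thanwerdas and Pennec (2022, Theorem 2.1), which we do not use.

## 3 Bias of the Fréchet mean

We first state the worst-case order and then describe the two regimes behind it. Uniqueness of the mean is never assumed.

### 3.1 Worst-case order

**Definition 1 (Fréchet bias).** A Fréchet mean of $\mathcal N(\bar C,\sigma)$ is a minimizer of $F(Q)=\mathbb E\rho(Q,C)^2$. Let $\operatorname{Bias}(p,\sigma)$ be the supremum of $\rho(Q,\bar C)$ over all $\bar C\in\mathcal C_p^+$, all $0<\sigma'\le\sigma$, and all Fréchet means $Q$ of $\mathcal N(\bar C,\sigma')$.

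Minimizers exist because $F$ is continuous and coercive and the quotient is complete.

**Theorem 1 (Sharp order of the bias).** *There are universal constants $c,K>0$ and $0<t_0<t_1$ such that the following hold for all $p\ge3$ and $\sigma>0$, with $t=p\sigma^2$.*

*(a) At every center, every Fréchet mean $Q$ of $\mathcal N(\bar C,\sigma)$ satisfies $\rho(Q,\bar C)\le K\min(t^2,t)$.*

*(b) If $t\le t_0$ or $t\ge t_1$, there is a center at which every Fréchet mean satisfies $\rho(Q,\bar C)\ge c\min(t^2,t)$.*

*(c) For every value of $t$,*
$$c\min(t^2,t)\le\operatorname{Bias}(p,\sigma)\le K\min(t^2,t).$$

Thus $\operatorname{Bias}(p,\sigma)$ tends to zero along a sequence of models exactly when $p\sigma^2\to0$. Small dispersion alone is insufficient.

### 3.2 Expansion for small $p\sigma^2$

In the first regime, the bias can be identified at each center. Observations typically lie at distance of order $\sqrt{pt}$ from the center, which may be arbitrarily large. A local expansion in a fixed geodesic ball therefore does not suffice.

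**Theorem 2 (Uniform expansion).** *There is a universal $t_0>0$ such that, for $t\le t_0$, every center and every Fréchet mean $Q$ satisfy*
$$\Big|\operatorname{Log}_{\bar C}Q+\frac{\sigma^4}6\nabla\operatorname{Scal}(\bar C)\Big|\le Kt^{5/2},\qquad|\nabla\operatorname{Scal}(\bar C)|\le Kp^2.$$
*The covariance of $\operatorname{Log}_{\bar C}C$ has all eigenvalues in $\sigma^2[1-Kt,1+Kt]$.*

For fixed $r\in(0,1)$ and $p\to\infty$, the leading term at $C_r$ has signed length
$$\frac{t^2}6\Big\{\frac{r(1-r)(5r-3)}{(2-r)^3}+o(1)\Big\}\tag{7}$$
in the direction of increasing $r$. To this order, the Fréchet mean understates a common correlation below $3/5$ and overstates one above $3/5$.

### 3.3 Comparison with the covariance Gaussian

For larger $t$, we compare (1) with the Riemannian Gaussian on $\mathcal P_p$ centered at $I$. Let $Z_p$ be its normalizer at dispersion $\sigma$, and let $\gamma_p$ be the law of its logarithm.

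Draw $C\sim\mathcal N(\bar C,\sigma)$ and put $X=\operatorname{Log}_{\bar C}C$. Then draw $e^{\tilde X}$ uniformly from the intrinsic unit ball about $e^X$ in its fiber. Call the law of $\tilde X$ the lifted law $\tilde\mu$.

**Lemma 3 (Entropy comparison).** *For $t\ge t_0$ and every center,*
$$\operatorname{KL}(\tilde\mu\,\|\,\gamma_p)\le Kpt,\qquad\mathbb E\|\tilde X\|^2\le Kt^2,\qquad\Big|\log\frac{\omega_pZ(\bar C,\sigma)}{Z_p}\Big|\le Kpt.$$

This comparison transfers the convexity of the cone to the quotient, up to an additive error.

**Proposition 2 (Quadratic growth).** *For $t\ge t_0$ and all $\bar C,Q\in\mathcal C_p^+$,*
$$F(Q)-F(\bar C)\ge\tfrac14\rho(Q,\bar C)^2-Kt^2.$$

The lower bound uses a cross-section of the fibers. Put $u=\mathbf 1/\sqrt p$. For $s\in\mathbb R$ and a positive definite operator $B$ on $u^\perp$ with determinant one, let $\Sigma(s,B)$ be $pe^suu^T+B$ rescaled to determinant one. These matrices form a totally geodesic submanifold $\mathcal S$, isometric to $\mathcal P_{p-1}$.

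Every positive definite matrix has a unique positive diagonal congruence with unit row sums (Marshall and Olkin, 1968). Hence every fiber meets $\mathcal S$ exactly once. Thanwerdas (2024) used this scaling to construct a flat metric. We use it because $\pi|_{\mathcal S}$ is almost an isometry when $s$ is large relative to $\|\log B\|$.

**Proposition 3 (Volume gain near rank one).** *There are universal constants $\eta,K_1,t_1>0$ such that, for $t\ge t_1$:*

*(a) $Z(\bar C,\sigma)\le e^{-pt/2000}Z_{p-1}$ whenever $\lambda_{\min}(\bar C)\ge e^{-\eta t}$;*

*(b) $Z(\bar C,\sigma)\ge2^{-p}Z_{p-1}$ for $\bar C=\pi\Sigma(K_1t,I)$.*

Between these two regions, $\log Z$ rises by order $pt$ over a distance of order $t$. Identity (4) then gives a drift of order $t$. The proof of Theorem 1 turns this drift into a displacement of every Fréchet mean.

## 4 Likelihood-based inference

Sample Fréchet means accumulate almost surely only at population Fréchet means (Bhattacharya and Patrangenaru, 2003). The bias in Theorem 1 therefore persists as the sample size grows. Exact likelihood removes it, without the compactness restriction of You (2026, Theorem 2).

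**Theorem 3 (Unrestricted maximum likelihood).** *Fix $p$, and let $C_1,C_2,\dots$ be independent draws from $\mathcal N(\bar C,\sigma)$. Almost surely, the likelihood attains its maximum on $\mathcal C_p^+\times(0,\infty)$ for all large $n$. Every measurable choice of MLE $\hat\vartheta_n$ is consistent for $\vartheta=(\bar C,\sigma)$. In any smooth chart, the Fisher information $\mathcal I$ is nonsingular and*
$$\sqrt n(\hat\vartheta_n-\vartheta)\Rightarrow N(0,\mathcal I^{-1}).$$

The proof uses standard likelihood theory once $Z$ has been bounded below uniformly in the center.

For known $\sigma$ and small $t$, Theorem 2 shows that a unit contrast of the center has asymptotic standard error $\{1+O(t)\}\sigma/\sqrt n$. The worst-case Fréchet bias is comparable to this quantity when $np^4\sigma^6$ is of order one.

## 5 Discussion

The worst-case effect of ignoring the normalizer is determined, up to constants, by $p\sigma^2$. Agreement between Fréchet and likelihood fits in small dimension therefore gives no guarantee for larger matrices with the same dispersion. For sufficiently small fixed $p\sigma^2$, equation (7) shows that the bias persists as $p\to\infty$ at every fixed equicorrelation level $r\in(0,1)$ other than $3/5$.

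The results have three limitations. First, the constants have not been made numerical. Second, for $t_0<t<t_1$, the lower bound in Theorem 1(c) uses a dispersion smaller than $\sigma$. Third, the centers that give the lower bound for large $t$ are nearly singular and are selected by a variational argument. Whether the bias is also of order $t$ at a fixed equicorrelation level remains open.

# Supplementary Materials

## S1 Proofs

The proofs follow the main text, except that Theorem 1 comes after the results it needs. We use four standard probabilistic tools.

- **Strong log-concavity.** Suppose a density $e^{-U}$ on a convex set has $\nabla^2U\succeq a>0$. Then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/(2a)}$ for $1$-Lipschitz $f$, and its covariance is at most $1/a$. The Talagrand and logarithmic Sobolev inequalities bound its Wasserstein distance to another law by $1/a$ times the square root of that law's relative Fisher information (Bakry et al., 2014).
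- **Entropy inequality.** For probability measures $\mu$ and $\gamma$, we have $\mathbb E_\mu f\le\operatorname{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^f$.
- **Dudley's inequality.** Suppose $\mathbb Ee^{\langle X,Y\rangle}\le e^{\sigma^2|Y|^2}$ for all $Y$. If $\mathcal T\ni0$ has covering numbers $N(\varepsilon)$, then, with probability at least $1-2e^{-x^2}$,
$$\sup_{Y\in\mathcal T}\langle X,Y\rangle\le K\sigma\Big\{\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon+x\operatorname{diam}\mathcal T\Big\}$$
(Vershynin, 2018, Theorem 8.1.6).
- **Concentration on rotations.** An $L$-Lipschitz function on $SO(p)$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{K\lambda^2L^2/p}$ under Haar measure (Meckes, 2019, Chapter 5).

### S1.1 Proof of Lemma 1

The first assertion is algebraic, and it underlies the other four.

(a) We have $|S|^2-|W|^2=\operatorname{tr}V^2\ge0$. In particular, $|V|\le\sqrt2|S|$.

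(b) In some orthonormal basis, $g$ is triangular with positive diagonal. Let $g_s$ be the corresponding Cholesky factor along the unit-speed geodesic from $I$ to $gg^T$. The triangular matrix $g_s^{-1}\dot g_s$ has symmetric part of norm $1/2$, so its norm is at most one by (a). Hence $|\dot g_s|\le1+|g_s-I|$, and integration gives the claim.

(c) Whiten at a point of the intersection. Its other points are of the form $gg^T$ with $d(I,gg^T)\le2R$. By (b), these $g$ lie in a ball of radius $e^{2R}$ in the $p$-dimensional space $\mathfrak a$. At such points, $g\mapsto gg^T$ has differential of norm at most $2\|g^{-1}\|\le2e^R$. The area formula gives the bound.

(d) The vector field generated by $V\in\mathfrak a$ has length $2|S|$ at $I$. At $e^X$, its length is at most $2|e^{-X/2}Ve^{X/2}|\le2\sqrt2e^{\|X\|}|S|$.

(e) Whiten at any point of the straight segment from $\Sigma^*$ to $\Sigma$, and write $\Lambda=e^X$. The segment becomes $s\mapsto e^{sV}e^{sV^T}$ with $2|S|=1$. Its covariant acceleration at zero is $VV^T-V^TV=2[W,S]$. The second derivative of $\frac12d(\cdot,\Lambda)^2$ along it is therefore
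$$4\langle S,(\theta\coth\theta)S\rangle-2\langle X,[W,S]\rangle\le1+2\|X\|\le3+2d_\infty(\Sigma,\Lambda).$$
The first derivative vanishes at $\Sigma^*$, so Taylor's formula completes the proof. ∎

### S1.2 Proof of Lemma 2

We divide the ambient Jacobian by the fiber volume and then estimate the resulting determinants.

Transport tangent vectors at $e^X$ to $I$ by congruence with $e^{-X/2}$. The differential of the ambient exponential becomes $\mathsf E=\sinh\theta/\theta$, whose determinant on symmetric matrices is $J$. The vertical space is spanned by the symmetric parts $E_i$ of $e^{-\theta}V_i$.

The quotient Jacobian is the volume spanned by the $E_i$ and the $\mathsf E$-image of an orthonormal basis of $\mathcal H$, divided by $(\det\mathsf G)^{1/2}$. Applying $\mathsf E^{-1}$ shows that this volume is $J|\det(\langle S_i,\mathsf E^{-1}E_j\rangle)|=J|\det\mathsf H|$.

Next, $\log J=\frac12\operatorname{Tr}f(\theta)$, where $f(y)=\log(\sinh y/y)$ and the trace is over all $p\times p$ matrices. We have $0\le f''\le1/3$, and the operator $\frac12[Y,\cdot]$ has squared Hilbert–Schmidt norm at most $p|Y|^2/2$. The divided-difference formula for the second derivative of a trace function gives the Hessian bound.

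Lemma 1(a), applied to $V$ and to $e^{-\theta}V$, gives $\|\mathsf H\|\le1+2\|X\|$ and $\mathsf G\succeq\frac12e^{-2\|X\|}I$. This proves the global bound on $\Psi$.

Finally, extend $\mathsf H$ and $\mathsf G$ holomorphically to complex symmetric $X$. Their power series and Lemma 1(a) show that both are within $1/4$ of $I$ in operator norm when $\|X\|\le2c_0$, for a universal $c_0$. Thus $\Psi$ extends holomorphically to that ball with $|\Psi|\le p$. Cauchy's estimates give the derivative bounds. ∎

### S1.3 Proof of Proposition 1

We compare Lemma 2 with the expansion of volume in normal coordinates (Gray, 1973):
$$\log J+\Psi=-\tfrac16\operatorname{Ric}(X,X)-\tfrac1{12}(\nabla_X\operatorname{Ric})(X,X)+O(|X|^4),\qquad X\in\mathcal H.\tag{S1}$$
Commutativity of $\mathfrak a$ gives $[S_i,S_j]=-[W_i,W_j]$ and $[W_i,S_j]=[W_j,S_i]$. In particular, $\langle S_i,\theta W_j\rangle$ is symmetric in $i,j$. Horizontal matrices are traceless, so expansion of the determinants to second order gives
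$$\operatorname{Ric}(X,X)=-\frac p4|X|^2+\frac14\sum_i|[X,S_i]|^2+\frac34\sum_i|\Pi_{\mathcal H}[X,W_i]|^2.$$
Over an orthonormal basis of all symmetric matrices,
$$\sum_X|[X,S]|^2=p|S|^2-(\operatorname{tr}S)^2,\qquad\sum_X|[X,W]|^2=(p+2)|W|^2.$$
Removing the vertical contributions, and using that $[\cdot,W]$ is skew-adjoint, gives (5).

At $C_r$, put $e^{2z}=\{1+(p-1)r\}/(1-r)$, $\xi=p^{-1/2}\cosh z$, $\zeta=p^{-1/2}\sinh z$, and $w=2\zeta^2$. Then $\kappa=w/(1+w)$. For $a\perp u$, let $M_a$ be the compression of $\operatorname{Diag}a$ to $u^\perp$. The corresponding element of $\mathfrak a$ has parts
$$S_a=M_a+\xi(au^T+ua^T),\qquad W_a=\zeta(au^T-ua^T).$$
Here $|M_a|^2=(1-2/p)|a|^2$, $|S_a|^2=(1+w)|a|^2$, and $|W_a|^2=w|a|^2$. Multiplication gives
$$[W_a,W_b]=\zeta^2(ba^T-ab^T),$$
$$[W_a,S_b]=\zeta\xi(ab^T+ba^T-2\langle a,b\rangle uu^T)-\zeta(M_bau^T+ua^TM_b).$$
The last matrix is horizontal. It is traceless, and its two contributions to the inner product with $S_{a'}$ are $\pm2\zeta\xi\sum_ia_ib_ia'_i$.

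Use $I/\sqrt p$ and the elements indexed by an orthonormal basis of $u^\perp$, divided by $\sqrt{1+w}$. Then
$$\sum_i|W_i|^2=(p-1)\kappa,\qquad\sum_{i,j}|[S_i,S_j]|^2=\tfrac12(p-1)(p-2)\kappa^2,$$
$$\sum_{i,j}|[W_i,S_j]|^2=2(p-1)\kappa+\tfrac12(p-1)(p-2)\kappa^2.$$
Substitution proves (6).

Permutation symmetry makes $\nabla\operatorname{Scal}$ tangent to the equicorrelation curve. This curve has arclength $2z\sqrt{(p-1)/p}$, and $d\kappa/d(2z)=\kappa(1-\kappa)\coth z$. Differentiating (6) proves the last assertion. It also proves (7), because $\kappa\to r/(2-r)$. ∎

### S1.4 Proof of Theorem 2

We first show that distant points of a fiber are rarely relevant. The law of the logarithm is then close to a strongly log-concave law whose mean can be computed. The constant $t_0$ is decreased as needed.

Fix any $Q\in\mathcal C_p^+$. Let $\mathcal T$ be the set of matrix logarithms of points in its fiber. Choose a shortest element $Y_0\in\mathcal T$. Then $Y_0\in\mathcal H$ and $\varrho:=|Y_0|=\rho(Q,\bar C)$. By (2), every $X\in\mathcal H$ satisfies
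$$\rho(Q,\pi e^X)^2-|X|^2\ge\inf_{Y\in\mathcal T}\{|Y|^2-2\langle X,Y\rangle\}.\tag{S2}$$

**Step 1: nearby points of the fiber.** Let $R_0$ and $c_1\le c_0/2$ be small universal constants. Suppose $\varrho\le R_0$, $\|X\|\le c_1$, and $Y\in\mathcal T$ has $|Y|\le2R_0$. Write $e^Y=ge^{Y_0}g^T$ and $V=g-I=S+W\in\mathfrak a$. Lemma 1(b) gives $|V|\le e^{3R_0}-1$.

Expand $Y$ as a power series in $V,V^T,Y_0$. The terms without $V$ or $V^T$ sum to $Y_0$. A monomial of degree at least two has trace norm at most the product of the Frobenius norms of its factors. Hence
$$Y=Y_0+2S+\mathcal R,\qquad\|\mathcal R\|_{\rm tr}\le K|V|(|V|+\varrho).$$
Both $X$ and $Y_0$ are orthogonal to $S$, and $4|S|^2\ge2|V|^2$. It follows that
$$\begin{aligned}|Y|^2-2\langle X,Y\rangle&\ge\varrho^2-2\langle X,Y_0\rangle+2|V|^2-K(\|X\|+\varrho+|V|)|V|(|V|+\varrho)\\&\ge\varrho^2-2\langle X,Y_0\rangle-K_0(\|X\|^2+\varrho^2)\varrho^2.\end{aligned}\tag{S3}$$
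The second line uses Young's inequality and the smallness of $R_0,c_1$. The constant $K_0$ does not depend on them, and we arrange that $K_0R_0^2\le1/4$.

Let $\Omega_Q$ be the set of $X\in\mathcal H$ such that
$$\|X\|\le c_1,\qquad|\langle X,Y_0\rangle|\le R_0\varrho/2,\qquad\langle X,Y\rangle\le|Y|^2/4\ \text{ for all }Y\in\mathcal T\text{ with }|Y|\ge R_0.$$
On $\Omega_Q$, the right side of (S2) is at least $\varrho^2/2$ if $\varrho\ge R_0$. If $\varrho<R_0$, it is at least the last line of (S3), because points with $|Y|\ge2R_0$ contribute at least $2R_0^2$. Taking $Q=\bar C$ shows that
$$\Omega_{\bar C}\subset\mathcal M:=\{X\in\mathcal H:\rho(\bar C,\pi e^X)=|X|\}.\tag{S4}$$

**Step 2: distant points of the fiber.** Let $\nu_0$ have density proportional to $e^{-|X|^2/(2\sigma^2)}J(X)$ on $\mathcal H$. It is even, and Lemma 2 makes it strongly log-concave with parameter $1/(2\sigma^2)$. Thus $\mathbb E_{\nu_0}e^{\langle X,Y\rangle}\le e^{\sigma^2|Y|^2}$. A $1/4$-net of the unit sphere gives
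$$\nu_0(\|X\|\ge x)\le2\cdot9^pe^{-x^2/(16\sigma^2)}.\tag{S5}$$

Let $\mathcal T_R=\{Y\in\mathcal T:|Y|\le R\}$. If this set is nonempty, then $\varrho\le R$. By Lemma 1(b), the corresponding matrices $g$ lie in a ball of radius $e^{2R}$ in $\mathfrak a$. Between two such matrices, the map $g\mapsto ge^{Y_0}g^T$ is $2e^R$-Lipschitz, and the logarithm contributes a further factor $e^R$. Therefore $\mathcal T_R$ has covering numbers at most $(1+Ke^{4R}/\varepsilon)^p$.

For $R\ge R_0$, Dudley's inequality now gives
$$\sup_{Y\in\mathcal T_R}\langle X,Y\rangle\le K\sqrt t\,R^2+K\sigma Rx$$
with $\nu_0$-probability at least $1-2e^{-x^2}$. With $x=cR/\sigma$, the right side is at most $R^2/16$. Sum the failure probabilities over $R=2^jR_0$, $j\ge1$, and add those of the first two conditions defining $\Omega_Q$. We obtain, for each $Q$,
$$\nu_0(\Omega_Q^c)\le e^{-c/\sigma^2}.$$

**Step 3: the mean of the logarithm.** The law $\mu$ of $\operatorname{Log}_{\bar C}C$ is proportional to $1_{\mathcal M}e^\Psi\nu_0$. Fix a smooth compactly supported function $\chi$ with $\chi(x)=x$ on $[-c_1,c_1]$ and $|\chi|\le c_0$. Put $\tilde\Psi(X)=\Psi(\chi(X))$.

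Fourier inversion and Duhamel's formula bound each derivative of the matrix function $\chi$ in operator norm, independently of $p$. Hence $\tilde\Psi$ satisfies the last bounds of Lemma 2 everywhere, with new constants.

Let $\nu$ be proportional to $e^{\tilde\Psi}\nu_0$. By (S4), the unnormalized densities of $\mu$ and $\nu$ relative to $\nu_0$ agree on $\Omega_{\bar C}$, where they are at least $e^{-p}$. Both normalized densities are therefore at most $e^{Kp(1+\|X\|)}$. Cauchy–Schwarz and (S5) give, under either law,
$$\mathbb E\|X\|^4\le Kt^2,\qquad\mathbb E\{(1+|X|^2)1_{\Omega_Q^c}\}\le e^{Kp-c/\sigma^2}\le\sigma^8.\tag{S6}$$

The potential of $\nu$ has Hessian between $(1-Kt)/\sigma^2$ and $(1+Kt)/\sigma^2$. Strong log-concavity and the Cramér–Rao inequality place the eigenvalues of its covariance in $\sigma^2[1-Kt,1+Kt]$.

On $\mathcal H$, split $\log J+\tilde\Psi=\psi_e+\psi_o$ into even and odd parts. Since $J$ is even, $\psi_o$ is the odd part of $\tilde\Psi$. By (S1), it has no linear term. For a unit vector $y\in\mathcal H$, let $\mathsf B_y=D^3\psi_o(0)[y,\cdot,\cdot]$. Taylor's formula gives
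$$|\nabla\psi_o(X)|\le Kp\|X\|^2,\qquad|\partial_y\psi_o(X)-\tfrac12\mathsf B_y(X,X)|\le Kp\|X\|^4.\tag{S7}$$
Equation (S1) and the contracted Bianchi identity give $\operatorname{Tr}\mathsf B_y=-\frac13\partial_y\operatorname{Scal}$.

Let $\Gamma$ be standard Gaussian on $\mathcal H$, and let $\mathsf R$ be any linear contraction of $\mathcal H$. The net bound used in (S5) applies to both $\Gamma$ and $\mathsf R\Gamma$. Thus
$$|\operatorname{Tr}(\mathsf B_y\mathsf R)|=|\mathbb E\,\mathsf B_y(\Gamma,\mathsf R\Gamma)|\le Kp\,\mathbb E(\|\Gamma\|\|\mathsf R\Gamma\|)\le Kp^2.\tag{S8}$$
In particular, $|\nabla\operatorname{Scal}|\le Kp^2$.

Let $\check\nu$ be the reflection of $\nu$. Since $\log(d\nu/d\check\nu)=2\psi_o$, their Wasserstein distance is at most
$$4\sigma^2(\mathbb E_\nu|\nabla\psi_o|^2)^{1/2}\le Kt^2.$$
Every odd $L$-Lipschitz function therefore has $\nu$-expectation $O(Lt^2)$. This gives $|\mathbb E_\nu X|\le Kt^2$ and $|\mathbb E_\nu\partial_y\psi_e|\le Kpt^2$. Integration by parts, (S6)–(S8), and the covariance bound yield
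$$\mathbb E_\nu\langle X,y\rangle=\sigma^2\mathbb E_\nu\partial_y(\psi_e+\psi_o)=\tfrac12\sigma^2\mathbb E_\nu\mathsf B_y(X,X)+O(t^3)=\tfrac12\sigma^4\operatorname{Tr}\mathsf B_y+O(t^3).$$
On $\Omega_{\bar C}$, the laws $\mu$ and $\nu$ differ by a constant factor $1+O(\sigma^8)$. By (S6), the covariance bound transfers to $\mu$, and
$$m:=\mathbb E_\mu X=-\tfrac16\sigma^4\nabla\operatorname{Scal}+O(t^3),\qquad|m|\le Kt^2.\tag{S9}$$

**Step 4: location of the minimizers.** Outside $\Omega_Q$, use the triangle inequality in the form $\rho(Q,C)^2-|X|^2\ge\varrho^2-2\varrho|X|$. Step 1 and (S6) show that $F(Q)>F(\bar C)$ if $\varrho\ge R_0$. If $\varrho<R_0$, they give
$$F(Q)-F(\bar C)\ge\varrho^2-2\langle m,Y_0\rangle-(Kt+K_0\varrho^2)\varrho^2-4\sigma^8\varrho.$$
A Fréchet mean must therefore have $\varrho\le Kt^2$.

The Hessian formula and $y\coth y\le1+y^2$ give
$$F(\pi e^m)-F(\bar C)\le-|m|^2+|m|^2\,\mathbb E(\|X\|+|m|)^2\le-|m|^2+Kt^5.$$
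For a Fréchet mean, $F(Q)\le F(\pi e^m)$. The last two displays then imply $|Y_0-m|^2\le Kt^5$, and (S9) completes the proof. ∎

We now fix $t_0$, small enough that the remainder in Theorem 2 is at most half the leading term when $\kappa=3/4$. Later constants may depend on this universal choice. For $t\ge t_0$, we have $\sigma^{-2}\le Kp$.

### S1.5 Proof of Lemma 3

We establish three ambient estimates and use them to bound the conditional entropy along a fiber.

Under $\gamma_p$, the eigenvectors are Haar distributed and independent of the ordered eigenvalues. The latter have density
$$\frac{a_p}{Z_p}e^{-|x|^2/(2\sigma^2)}\prod_{i<j}2\sinh\frac{x_i-x_j}2,\qquad x_1>\dots>x_p,\tag{S10}$$
where $a_p=2^{p(p-1)/4}\prod_{j=1}^p(j\omega_j/2)$. This is the usual polar formula; see Said et al. (2017). Note that $a_p/a_{p-1}\le K^p\omega_p$.

For every $x$, the average of $\log\{2\sinh(|y-x|/2)\}$ over $y\in[-1,1]$ is at least $|x|/2-K$. The same logarithm is always at most $(|x|+|y|)/2$. By Jensen's inequality, the conditional density of one unordered eigenvalue given the others is thus at most $\exp\{Kp+p|y|/2-y^2/(2\sigma^2)\}$. Integrating and summing over the eigenvalues gives
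$$\mathbb E_{\gamma_p}e^{\|X\|^2/(4\sigma^2)}\le e^{Kpt},\qquad\mathbb E_{\gamma_p}\|X\|^2\le Kt^2.\tag{S11}$$
These bounds also hold for $\gamma_{p-1}$.

The midpoint inequality in (2) and homogeneity of the cone give
$$\mathbb E_{\gamma_p}\exp\frac{|X|^2-d(\Sigma,e^X)^2}{4\sigma^2}\le e^{-d(I,\Sigma)^2/(8\sigma^2)}.\tag{S12}$$
For any fiber $\mathcal O$, summing Lemma 1(c) over unit shells gives
$$\int_{\mathcal O}\exp\frac{-d(I,\Sigma)^2/4+2d(I,\Sigma)+3}{4\sigma^2}\,d\Sigma\le\omega_pe^{Kpt}.\tag{S13}$$

Under $\gamma_p$, let $q(C)$ be the density of $C=\pi e^X$, and let $q(h\mid C)$ be the conditional density of its fiber coordinate. Their product is $v(C)Z_p^{-1}e^{-|X|^2/(2\sigma^2)}$. Since $\rho(\bar C,C)\le|X|$, Jensen's inequality gives
$$\log Z\ge\mathbb E_{\gamma_p}\log\frac{e^{-|X|^2/(2\sigma^2)}}{q(C)}=\log Z_p-\mathbb E_{\gamma_p}\log v(C)+\mathbb E_{\gamma_p}\log q(h\mid C).$$
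Two further applications of Jensen's inequality give
$$-\mathbb E_{\gamma_p}\log q(h\mid C)\le\log\mathbb E_{\gamma_p}\Big(\int\sqrt{q(h'\mid C)}\,dh'\Big)^2=\log\int\mathbb E_{\gamma_p}\sqrt{\frac{q(h+h'\mid C)}{q(h\mid C)}}\,dh'.$$
The last expectation is the left side of (S12), with $\Sigma$ the translate of $I$ by $-h'$. By (S13), the integral is at most $\omega_pe^{Kpt}/v(\bar C)$. Lemma 1(d) and (S11) now show that
$$\log\{Z_p/(\omega_pZ)\}\le Kpt.$$

The lifted point $e^{\tilde X}$ has ambient density $(\omega_pZ)^{-1}e^{-\rho(\bar C,C)^2/(2\sigma^2)}$ on its support. Lemma 1(e) gives
$$0\le\operatorname{KL}(\tilde\mu\|\gamma_p)\le\log\frac{Z_p}{\omega_pZ}+\frac{3+2\mathbb E\|\tilde X\|}{2\sigma^2}.\tag{S14}$$
The entropy inequality and (S11) then imply $\mathbb E\|\tilde X\|^2\le Kt^2+4\mathbb E\|\tilde X\|$. These moments are finite, so $\mathbb E\|\tilde X\|^2\le Kt^2$. Substitution in (S14) proves the remaining assertions. ∎

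### S1.6 Proof of Proposition 2

We replace the minimum over a fiber by an integral, so that (S12) applies.

Let $\mathcal O_Q$ be the fiber over $Q$. For $\lambda>0$, averaging Lemma 1(e) over the unit ball gives
$$e^{-\lambda\rho(Q,\pi\Lambda)^2}\le\frac1{\omega_p}\int_{\mathcal O_Q}e^{\lambda\{-d(\Sigma,\Lambda)^2+3+2d_\infty(\Sigma,\Lambda)\}}\,d\Sigma.\tag{S15}$$
Put $f(X)=\{|X|^2-\rho(Q,\pi e^X)^2-2\|X\|\}/(4\sigma^2)$. Apply (S15) with $\lambda=1/(4\sigma^2)$, and use $d_\infty(\Sigma,e^X)\le d(I,\Sigma)+\|X\|$. Since $d(I,\Sigma)\ge\rho(Q,\bar C)$ on $\mathcal O_Q$, equations (S12) and (S13) give
$$\log\mathbb E_{\gamma_p}e^f\le Kpt-\rho(Q,\bar C)^2/(16\sigma^2).$$
The lifted point lies over $C$ and satisfies $|\tilde X|\ge\rho(\bar C,C)$. The entropy inequality and Lemma 3 therefore yield
$$F(\bar C)-F(Q)\le4\sigma^2\mathbb Ef(\tilde X)+2\mathbb E\|\tilde X\|\le Kt^2-\tfrac14\rho(Q,\bar C)^2.\qquad∎$$

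### S1.7 Proof of Proposition 3

For (a), the fiber volume cancels most of the repulsion acting on one large eigenvalue. For (b), we integrate over the cross-section.

**(a)** Let $0<\eta\le1/4$ be chosen below, and take $t$ large in terms of $\eta$. The constants $K$ do not depend on $\eta$. Whiten by $\bar C$ itself, and put $\epsilon=\lambda_{\min}(\bar C)\in[e^{-\eta t},1]$.

Apply (S15) with $Q=\bar C$ and $\lambda=1/(2\sigma^2)$. Moving the scaling from the center to the observation changes the fiber measure by the factor $v(\bar C)/v(C)$. Integration over $C$ gives
$$Z\le\frac{Z_p}{\omega_p}\,\mathbb E_{\gamma_p}\Big[\frac{v(\bar C)}{v(C)}e^{(3+2\|X\|)/(2\sigma^2)}\Big].\tag{S16}$$
Hadamard's inequality in (3) gives $v(\bar C)^2\le(4/\epsilon)^p$. Oppenheim's inequality states that $\det(A\circ B)\ge\det B\prod_iA_{ii}$ for positive definite matrices. It gives $v(C)^2\ge1/\det C$. With the unit vectors $w_i=\bar C^{1/2}e_i$, we obtain
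$$\frac{v(\bar C)}{v(C)}\le(4/\epsilon)^{p/2}e^{\operatorname{tr}X/2}\prod_i\langle e^Xw_i,w_i\rangle^{-1/2}.\tag{S17}$$

Let $k=\lceil\eta p\rceil$, and let $P_k$ project onto the top $k$ eigenvectors of $X$. Then
$$\langle e^Xw_i,w_i\rangle^{1/2}\ge e^{x_k/2}\max(|P_kw_i|,e^{-\|X\|}).$$
Condition on the eigenvalues, and realize $P_k$ as the projection onto the columns of a standard Gaussian $p\times k$ matrix $\Gamma$. The event $\|\Gamma\|\le4\sqrt p$ is independent of $P_k$ and has probability at least $1/2$. On this event, $|P_kw_i|\ge|\Gamma^Tw_i|/(4\sqrt p)$.

The vectors $\Gamma^Tw_i$ have joint covariance $\bar C\otimes I_k$. They can thus be written as $z_i+\sqrt\epsilon\,g_i$, where the $g_i$ are independent standard Gaussians, independent of $(z_i)$. By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. Hence, conditionally on $(z_i)$,
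$$\mathbb E\min\Big(\frac{4\sqrt p}{|z_i+\sqrt\epsilon g_i|},e^{\|X\|}\Big)\le K\sqrt{\frac p{k\epsilon}}\,(1+\|X\|).$$
For $k\ge2$, this uses $\mathbb E|g_i|^{-1}\le K/\sqrt k$. For $k=1$, the truncated logarithmic integral produces the factor $1+\|X\|$. The average of (S17) over eigenvectors is consequently at most
$$\Big\{\frac{K(1+\|X\|)}{\epsilon\sqrt\eta}\Big\}^p\prod_{j\ne k}e^{(x_j-x_k)/2}.$$

Insert this bound and (S10) in (S16). Since $2\sinh(|z|/2)e^{z/2}\le e^{z_+}$, the factors that pair $x_k$ with another eigenvalue have product at most $e^{2\eta p\|X\|}$. The remaining eigenvalues $y_1>\dots>y_{p-1}$ carry the weight (S10) for $Y\sim\gamma_{p-1}$, and $x_k\ge y_k$. Using $1+x\le e^{\eta x}/\eta$, we find
$$\begin{aligned}\frac Z{Z_{p-1}}&\le\mathbb E\int_{y_k}^\infty\exp\Big\{-\frac{x^2}{2\sigma^2}+K\eta p(t+\|Y\|+|x|)\Big\}dx\\&\le e^{K\eta pt}\Big(\mathbb Ee^{-(y_k)_+^2/(2\sigma^2)}\Big)^{1/2}.\end{aligned}\tag{S18}$$
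For the second line, extract $e^{-(y_k)_+^2/(4\sigma^2)}$ from the integral and apply Cauchy–Schwarz. Then use $K\eta p\|Y\|\le\eta\{\|Y\|^2/(4\sigma^2)+K^2pt\}$, Jensen's inequality, and (S11).

It remains to show that $y_k$ is large. Let $\ell=\lfloor(p-1)/2\rfloor$. Since $p\ge3$, we have $\ell\ge p/4$ and $\ell\ge k$. The eigenvalue density vanishes on the chamber walls, so integration by parts gives
$$\mathbb E\sum_{i\le\ell}y_i=\frac{\sigma^2}2\mathbb E\sum_{i\le\ell<j}\coth\frac{y_i-y_j}2\ge\frac{\ell t}6.$$
Also $\sum_{i\le\ell}y_i\le(k-1)y_1+(\ell-k+1)y_k$. By (S11), $\mathbb Ey_k\ge t/8$ when $\eta$ is small.

Because $\log\sinh$ is concave, the ordered eigenvalues are strongly log-concave with parameter $\sigma^{-2}$. Thus $\mathbb P(y_k\le t/16)\le e^{-pt/512}$, and the last expectation in (S18) is at most $2e^{-pt/512}$. A sufficiently small universal $\eta$ proves (a).

**(b)** Whiten at $\Sigma(s,B)$. Write $X=X^{\rm d}+X^{\rm o}$ for the block-diagonal and off-diagonal parts relative to $\mathbb Ru\oplus u^\perp$. The tangent space of $\mathcal S$ consists of the traceless block-diagonal matrices. For $a\perp u$, the element of $\mathfrak a$ corresponding to $\operatorname{Diag}a$ is
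$$B^{-1/2}M_aB^{1/2}+e^{s/2}B^{-1/2}au^T+p^{-1}e^{-s/2}ua^TB^{1/2}.$$
Put $b=\|\log B\|$. The symmetric part $S_a$ is traceless, with $|S_a^{\rm d}|\le e^b|a|$ and $|S_a^{\rm o}|\ge e^{(s-b)/2}|a|/\sqrt2$. Therefore
$$|S_a^{\rm d}|\le\delta|S_a^{\rm o}|,\qquad\delta=\sqrt2\,e^{(3b-s)/2}.\tag{S19}$$
A unit vector tangent to $\mathcal S$ thus has vertical component of length at most $\delta$. When $\delta\le1/2$, the singular values of $d(\pi|_{\mathcal S})$ lie in $[1/2,1]$, and at most $p-1$ of them differ from one.

The Riemannian Gaussian on $\mathcal S$ centered at $\Sigma(K_1t,I)$ has normalizer $Z_{p-1}$. Its coordinate $s$ is normal with variance $\sigma^2p/(p-1)$, and $\mathbb Eb\le Kt$ by (S11). For a large universal $K_1$, the region $\delta\le1/2$ has probability at least $1/2$. The map $\pi|_{\mathcal S}$ is injective and does not increase distances. Changing variables on this region gives $Z\ge2^{-p}Z_{p-1}$. ∎

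### S1.8 Proof of Theorem 1

Part (a) follows from Theorem 2 and Proposition 2. Part (b) for $t\le t_0$ follows from Theorem 2 at the equicorrelation center with $\kappa=3/4$. For large $t$, we select a center from which $F$ can decrease by order $t^2$, but not within a short distance. We increase $t_1$ as needed.

**Step 1: choice of the center.** We use a penalized maximum, in the manner of Ekeland (1974). Regard
$$\phi=2\sigma^2\log\{Z(\cdot,\sigma)/Z_{p-1}\}$$
as a function of $(s,B)$ through $\pi$. Proposition 3(b) gives $\phi(K_1t,I)\ge-2t$.

For $s\ge0$, the matrix $\pi\Sigma(s,B)$ has smallest eigenvalue at least $e^{-b}/(e^s+e^b)$. Proposition 3(a) therefore gives
$$\phi(s,B)\le-t^2/1000\qquad\text{if }0\le s\le\eta t/2\text{ and }b\le\eta t/20.\tag{S20}$$
By Lemma 3, $\phi$ has oscillation at most $Kt^2$. Hence $\phi\le K_2t^2$ everywhere.

Put $\alpha=1/(2000K_1)$ and $L=40(K_2+1)/\eta$. The continuous function
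$$\phi(s,B)-\alpha ts-Lt\,d(I,B),\qquad s\ge0,$$
tends to $-\infty$ at infinity. It attains its maximum at some $(s_*,B_*)$, and this maximum is at least $-2t-t^2/2000>-t^2/1000$. It follows that $d(I,B_*)\le\eta t/40$. Equation (S20) then forces $s_*>\eta t/2$.

Take $\bar C=\pi\Sigma(s_*,B_*)$ and whiten at this representative. The direction $\partial_s$ becomes $U=uu^T-I/p$, with $|U|\le1$. Stationarity in $s$ and identity (4) give
$$2\,\mathbb E\langle X,U\rangle=\alpha t,\qquad X=\operatorname{Log}_{\bar C}C.\tag{S21}$$

**Step 2: short moves give a small gain.** On the ball of radius $\eta t/40$ about $(s_*,B_*)$ in $\mathcal S$, we have $b\le\eta t/20$ and $s\ge9\eta t/20$. Thus $\delta\le e^{-\eta t/10}\le1/2$ there.

If $\rho(Q,\bar C)<\eta t/80$, a minimizing geodesic from $\bar C$ to $Q$ lifts to a curve in this ball with at most twice its length. Maximality gives $\phi(Q)-\phi(\bar C)\le K_3t\rho(Q,\bar C)$, where $K_3=2(2\alpha+L)$. By Jensen's inequality,
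$$F(\bar C)-F(Q)\le2\sigma^2\log\mathbb E\exp\frac{\rho(\bar C,C)^2-\rho(Q,C)^2}{2\sigma^2}=\phi(Q)-\phi(\bar C)\le K_3t\,\rho(Q,\bar C).\tag{S22}$$

**Step 3: the logarithm is almost block diagonal.** Let $\mathcal E=\{S_a^{\rm d}:a\perp u\}$. This is a fixed space of traceless matrices of dimension at most $p-1$. The map $a\mapsto S_a^{\rm o}$ is onto the symmetric off-diagonal matrices, so we may choose $a$ with $S_a^{\rm o}=X^{\rm o}$. Horizontality of $X$ and (S19) give
$$|X^{\rm o}|^2=-\langle X,S_a^{\rm d}\rangle\le\delta\,|\Pi_{\mathcal E}X|\,|X^{\rm o}|.$$

Let $Y\sim\gamma_p$ and condition on its eigenvalues. Conjugation acts irreducibly on traceless symmetric matrices, so the conditional mean of $|\Pi_{\mathcal E}Y|^2$ is at most $2\|Y\|^2$. The function $|\Pi_{\mathcal E}Y|$ is $2\|Y\|$-Lipschitz in the eigenvector matrix. Concentration on rotations and (S11) give, for large $t$,
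$$\mathbb Ee^{p|\Pi_{\mathcal E}Y|/t}\le\mathbb Ee^{2p\|Y\|/t+Kp\|Y\|^2/t^2}\le e^{Kpt}.$$
By Lemma 3 and the entropy inequality, $\mathbb E|\Pi_{\mathcal E}\tilde X|\le Kt^2$. Since $|\tilde X-X|\le1$ by (2),
$$\mathbb E|X^{\rm o}|\le Kt^2e^{-\eta t/10}.\tag{S23}$$

**Step 4: a long move gives a large gain.** Put $X_\tau=\log(e^{-\tau U/2}e^Xe^{-\tau U/2})$, so that $|X_\tau|=d(e^{\tau U},e^X)$. With $\theta=\frac12[X_\tau,\cdot]$, differentiation gives $\dot X_\tau=-(\theta\coth\theta)U$.

We have $0\le y\coth y-1\le|y|$ and $|\theta U|=\frac12|X_\tau^{\rm o}|$. Hence $\mathcal R_\tau=X_\tau-X+\tau U$ satisfies
$$|\dot{\mathcal R}_\tau|\le\tfrac12(|X^{\rm o}|+|\mathcal R_\tau|),\qquad\text{so}\qquad|\mathcal R_\tau|\le e^{\tau/2}|X^{\rm o}|\quad(\tau\ge0).$$
Integrating $\frac d{d\tau}|X_\tau|^2=-2\langle X_\tau,U\rangle$ gives
$$|X_\tau|^2\le|X|^2-2\tau\langle X,U\rangle+\tau^2+4e^{\tau/2}|X^{\rm o}|.$$
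Choose $\tau=\beta t$ with $\beta=\min(\alpha/2,\eta/10)$. By (S21) and (S23),
$$F(\pi e^{\tau U})-F(\bar C)\le-\tfrac12\alpha\beta t^2+Kt^2e^{-\eta t/20}\le-\tfrac14\alpha\beta t^2.$$
Every Fréchet mean $Q$ lowers $F$ by at least this amount. Equation (S22) then gives
$$\rho(Q,\bar C)\ge t\min\{\eta/80,\ \alpha\beta/(4K_3)\},$$
which completes (b).

For (c), the upper bound follows from (a), because $\min(t^2,t)$ is increasing. The lower bound follows from (b) outside $(t_0,t_1)$. Inside this interval, apply (b) at the smaller dispersion $\sigma'=(t_0/p)^{1/2}$. ∎

### S1.9 Proof of Theorem 3

A lower bound on $Z$ confines the maximizers to a compact set. We then use a theorem that requires no second derivatives of the distance. Constants in this proof may depend on $p$.

Every $X\in\mathcal H$ with $|X|\le R_1:=\min(c_1,R_0/4)$ belongs to $\Omega_{\bar C}$. The inclusion (S4) does not involve the dispersion, and the Jacobian at such points is at least $e^{-p}$. Every ball of radius $R\le R_1$ therefore has volume at least $cR^N$, where $N=p(p-1)/2$.

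The quotient is complete and noncompact, so each point starts a geodesic ray. Disjoint small balls along this ray give volume at least $cR$ for $R\ge R_1$. Consequently,
$$Z(Q,\varsigma)\ge c\min(\varsigma^N,\varsigma)\qquad\text{for all }Q\text{ and }\varsigma>0.$$

Let $F_n(Q)=n^{-1}\sum_i\rho(Q,C_i)^2$. Pairing the observations and applying the triangle inequality and the strong law shows that, almost surely, $\inf_QF_n(Q)$ is eventually bounded below by a positive constant. Also $F_n(Q)\ge\frac12\rho(Q,\bar C)^2-F_n(\bar C)$.

The average log likelihood at $(Q,\varsigma)$ is at most
$$-F_n(Q)/(2\varsigma^2)-\log\{c\min(\varsigma^N,\varsigma)\}.$$
At the true parameter, it converges to a finite limit. The preceding bounds first exclude very small and very large $\varsigma$, and then exclude distant $Q$. Thus maximizers eventually exist and lie in a fixed compact set. Consistency follows from the compact-set theorem of You (2026, Theorem 2).

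Near the true parameter, the log density is Lipschitz in the parameter, with constant bounded by a multiple of $1+\rho(\bar C,C)^2$. It is differentiable at the true parameter for $C$ outside the cut locus. Finite Gaussian radial moments and dominated convergence give differentiability in quadratic mean.

A directional score has the form $\langle y,X\rangle+b|X|^2$ minus its mean, with $(y,b)\ne0$ for a nonzero direction. The law of $X$ has positive density near zero, so this score has positive variance. Hence $\mathcal I$ is nonsingular.

A consistent MLE is asymptotically normal with covariance $\mathcal I^{-1}$ when the model is differentiable in quadratic mean, the information is nonsingular, and the log density has a square-integrable local Lipschitz constant (van der Vaart, 1998, Theorem 5.39). All three conditions have been verified. ∎
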